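# On the least sampling rate of norm-based self-triggered control under constant parameter uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the robust self-triggered sampler of Tiberi and Johansson can be improved by changing its tuning function. This sampler has no memory and reads only the norm of the last sample. We consider plants with an unknown constant parameter in a compact set. Their linearizations are assumed to have an unstable or integrating mode, to decrease the norm in closed loop, and to satisfy a generic rank condition. Let $R^*$ be the least average sampling rate that keeps the linearized loop bounded when the parameter and the state are known. Given any continuous function of the parameter strictly above $R^*$, we construct one tuning function that ensures any prescribed ultimate bound and has a rate below that function. The rate bound holds without disturbances, for almost every parameter and initial state outside the ultimate ball, within a ball attracted by the continuous loop. For linear loops no triggering scheme can guarantee a rate below $R^*$. The result fails for time-varying parameters.

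## 1 Introduction

Event-triggered sampling saves resources by watching the state and updating the input when needed [2], [3]. Self-triggered sampling dispenses with the watching, but it must choose the next instant in advance. An inaccurate model therefore appears to put it at a disadvantage. To address this, Tiberi and Johansson [1, Theorem 5.2] proposed the sampler

$$
t_{k+1}=t_k+\frac1{\nu_1}\ln\Big(1+\frac{\nu_0}{\nu_2(\|x_k\|)+\nu_3}\Big),\tag{1}
$$

with positive constants $\nu_0,\nu_1,\nu_3$ and a nonnegative function $\nu_2$, tuned from worst-case bounds. In their simulation without disturbances it samples about fourteen times as often as an event-triggered rule. Some loss seems unavoidable, since (1) sees neither the parameter, nor the direction of the state, nor the past.

Other designs obtain longer intervals by using more information. They read the full state [4], [5], keep past values of a Lyapunov function [6], or optimize sequences of intervals from a model [7]. The closest optimality result we know is due to Gleizer, Madnani and Mazo [8]. For a known linear plant they compute full-state strategies with nearly maximal average interval, subject to the deadlines of a reference event trigger.

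In this note we show that, under Assumption 3.1 and with a constant parameter, none of this information is needed to keep the state ultimately bounded at a low long-run rate. Outside a null set of parameters and initial states, (1) can approach the best rate available to a sampler that knows the linearized plant and its state. The norm itself serves as a memory. As it decreases, it meets a succession of tests of the parameter and the direction. A trajectory that passes a test is captured by an economical periodic orbit. Unlike [8], we do not preserve a prescribed decay rate.

Several ingredients have classical origins. Stabilizing a periodic orbit by small corrections is the idea of Ott, Grebogi and Yorke [9]. Lemma A.2 adapts nullification by memoryless output feedback [10], [11]. Lemma 5.2 is a homing experiment [12], terminated by a Noetherian argument as in [13]. Lemma A.1 is a standard accessibility argument [14], and Lemma A.3 follows the usual uniqueness proof for minimal bilinear realizations. Searching through candidates is familiar from universal adaptive control [15]. Our contribution is to carry out the search, the test and the stabilization with one fixed function of the norm.

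## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_r$ for the closed ball of radius $r$ about the origin, and $\mathbb S$ for the unit sphere of $\mathbb R^n$. The *level* of $x\ne0$ is $s(x)=\ln\|x\|$.

A sampling sequence $0=t_0<t_1<\cdots$ may be finite or infinite, and has no finite accumulation point. If it is finite, the last input is held forever. With $S(T)$ the number of instants in $[0,T)$, its *rate* is
$$R=\limsup_{T\to\infty}S(T)/T.$$
Solutions are uniformly ultimately bounded (UUB) from $\mathcal B_a$ with bound $b$ if all those starting in $\mathcal B_a$ stay in $\mathcal B_b$ after a common time. They are globally UUB (GUUB) if this holds for every $a$.

We use the following theorem of Frisch [16]: the ring of germs of real-analytic functions along a compact cube is Noetherian. Consequently, a decreasing sequence of subsets of the cube, each the common zero set of such functions, is eventually constant.

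## 3 System architecture

As in [1], the sampled-data loop is

$$
\dot x=f(\eta,x,\kappa(x_k),w),\qquad t\in[t_k,t_{k+1}),\tag{2}
$$

where $x_k=x(t_k)\in\mathbb R^n$ and $\|w(t)\|\le\bar w$. The parameter $\eta$ is constant, unknown, and lies in a compact set $\mathcal D_\eta$. The maps $f$ and $\kappa$ are $C^1$, with $f(\eta,0,0,0)=0$ and $\kappa(0)=0$. The *continuous loop* is $\dot\xi=f(\eta,\xi,\kappa(\xi),0)$. The linearization of (2) with $w=0$ is

$$
\dot x=A_\eta x+B_\eta Kx_k,\tag{3}
$$

and we put $F_\eta=A_\eta+B_\eta K$.

**Assumption 3.1.** For every $\eta\in\mathcal D_\eta$:

- **(A1)** $F_\eta+F_\eta^{\top}$ is negative definite.
- **(A2)** $A_\eta$ has an eigenvalue that is zero or has positive real part.
- **(A3)** $F_\eta$ and $B_\eta KF_\eta$ generate $\mathbb R^{n\times n}$ as a Lie algebra.

This assumption is in force throughout. Any common quadratic Lyapunov function gives (A1) after a change of coordinates, provided the sampler reads the corresponding norm.

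Condition (A3) fails only on an algebraic set of triples $(A,B,K)$, and this set is proper for any number of inputs. Indeed, let $F$ be negative diagonal with pairwise distinct differences of diagonal entries, and let $BKF$ be the all-ones matrix, which has rank one. Repeated brackets with $F$ span the off-diagonal matrix units. These generate the traceless matrices, and $\operatorname{tr}F\ne0$.

We consider samplers

$$
t_{k+1}=t_k+H(\|x_k\|),\qquad 0<H\le h_{\max}.\tag{4}
$$

Each has the form (1): take $\nu_1=\nu_3=1$, $\nu_0=e^{h_{\max}}-1$ and $\nu_2=\nu_0/(e^{H}-1)-1$. We compare them with the following benchmark.

**Definition 3.1.** Let $R(\eta,x)$ be the infimum of the rates of all sampling sequences for which the solution of (3) from $x$ is bounded. Set $R^*(\eta)=\sup_{x\ne0}R(\eta,x)$.

The sequences here may depend on $\eta$ and $x$ in any way. They include those produced by every event-triggered rule.

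## 4 Motivating example

Consider

$$
\dot\xi_1=\eta(\xi_1+u_1),\quad \dot\xi_2=\eta(-\xi_2+u_2),\qquad u_1=-2\xi_1-\xi_2,\quad u_2=\xi_1,\tag{5}
$$

with $\eta\in[1,8]$. Here $F_\eta=\eta\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}$. The transition matrix over a sampling interval $h$ has determinant
$$e^{\eta h}-3+3e^{-\eta h}\ \ge\ e^{\eta h}/4 .$$
Under a schedule that does not depend on the state, areas at time $T$ are thus multiplied by at least $e^{\eta T}4^{-S(T)}$. To keep a set of initial states of positive area bounded, such a schedule needs $R\ge\eta/\ln4$, even if $\eta$ is known.

On the other hand, $R^*(\eta)=0$. Under fast sampling the state spirals and reaches the line $x_1+x_2=0$. If a last sample is taken there, then $x_1$ stays constant and $x_2$ converges.

The whole saving comes from knowing the direction of the state, which is exactly what (4) cannot read. We return to this example in Section 6.

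## 5 Norm-based self-triggered sampling

We first construct the sampler locally, then globally, and then give lower bounds. All proofs are in the Appendix. Fix a continuous function $\bar R$ with $\bar R>R^*$ on $\mathcal D_\eta$.

### 5.1 Local analysis

The transition matrix of (3) over one interval is
$$\Phi_\eta(h)=I+\int_0^he^{A_\eta t}\,dt\;F_\eta .$$
It satisfies $\|\Phi_\eta(h)\|\le e^{Lh}$, where $L$ bounds all $\|A_\eta\|$ and $\|F_\eta\|$. A *word* is a finite sequence $\mathbf h=(h_0,\dots,h_{N-1})$ of positive *letters*. Its length is $N$, its duration is $\sum h_k$, and $\Phi_\eta(\mathbf h)=\Phi_\eta(h_{N-1})\cdots\Phi_\eta(h_0)$. Its orbit from $x_0$ is $x_{k+1}=\Phi_\eta(h_k)x_k$.

To allow for nonlinearities and disturbances, we call $x\mapsto x^+$ a *$\gamma$-step* with interval $h$ if $\|x^+-\Phi_\eta(h)x\|\le\gamma h\|x\|$. With $\lambda_\eta(x)=-x^\top F_\eta x/\|x\|^2$, Taylor's formula gives

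$$
s(x)-s(x^+)=h\big(\lambda_\eta(x)+O(h+\gamma)\big),\qquad \lambda_\eta(x^+)=\lambda_\eta(x)+O(h)\tag{6}
$$

for small $h,\gamma$, uniformly in $\eta$ and $x\neq0$. By (A1) there are $\tau_0,\gamma_0>0$ and $0<\alpha<\beta$ such that

$$
\alpha h<s(x)-s(x^+)<\beta h\quad\text{for every $\gamma_0$-step with }0<h\le\tau_0.\tag{7}
$$

We also take $\tau_0$ so small that, for $h\le\tau_0$, $\Phi_\eta(h)$ is invertible and $Y_\eta(h)=\Phi_\eta(h)^{-1}\dot\Phi_\eta(h)$ has negative definite symmetric part. This is possible because $Y_\eta(0)=F_\eta$.

Given an orbit and real *gains* $g_k$, define near $\pm x_k$

$$
\psi_k(y)=\Phi_\eta\big(h_k+g_k(s(y)-s(x_k))\big)\,y .\tag{8}
$$

These maps correct the interval using only the norm. The first lemma shows that they can stabilize a nearly optimal cycle.

**Lemma 5.1.** *Let $\eta\in\mathcal D_\eta$, $c>R^*(\eta)$ and $x_0\ne0$. There are a word of length $N$ with nonzero orbit, an index $0<q<N$, and gains such that:*

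1. *$x_N=x_q$ and $N-q<c\,(h_q+\dots+h_{N-1})$;*
2. *the derivative of $\psi_{N-1}\circ\dots\circ\psi_q$ at $x_q$ has norm less than one;*
3. *the levels of $x_1,\dots,x_{N-1}$ are distinct and smaller than $s(x_0)-\alpha\tau_0$.*

Since the levels are distinct, one function of the norm can run the whole word. It must, however, be kept from running it on the wrong plant or state. Write $(\eta,x)\sim(\eta',x')$ if $\|\Phi_\eta(\mathbf h)x\|=\|\Phi_{\eta'}(\mathbf h)x'\|$ for every word, including the empty one. The next lemma provides a test for this relation.

**Lemma 5.2.** *Let $(\eta,x_0)\in\mathcal D_\eta\times\mathbb S$. There are $\theta\in(0,\alpha\tau_0]$ and a word of length $m\ge1$, with letters at most $\tau_0$, whose levels $s_k=s(x_k)$ satisfy $s_k-s_{k+1}>\theta$ for $1\le k<m$. Moreover, the levels $s'_k$ of any $(\eta',x_0')\in\mathcal D_\eta\times\mathbb S$ along this word satisfy:*

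1. *if $s'_i=s_i$ for all $i\le m$, then $(\eta',x'_m)\sim(\eta,x_m)$;*
2. *if $k<m$ and $s'_i=s_i$ for all $i\le k$, then $s'_{k+1}>s_{k+1}-\theta$.*

The second property prevents a trajectory from skipping part of the test. Together, the two lemmas give a band of levels that captures some trajectories and lets all others through.

**Proposition 5.1.** *Every point of $\mathcal D_\eta\times\mathbb S$ has a neighbourhood $U$ for which there exist positive numbers $\gamma\le\gamma_0$, $\epsilon\le\beta\tau_0$, $\Lambda_0$ and a function $\chi$ as follows. The function $\chi$ is defined on finitely many subintervals of $(-\Lambda_0,0]$, is affine on each, and has a positive lower bound.*

*Take any $\Lambda\ge\Lambda_0$ and any default interval $0<h_d\le\epsilon/\beta$, and put $\chi=h_d$ elsewhere. For any $\eta'\in\mathcal D_\eta$, consider a sequence $x'_k$ of $\gamma$-steps with intervals $\chi(s(x'_k))$ and $s(x'_0)\in(-\epsilon,0]$. Then one of the following occurs:*

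1. *it is* captured*: its levels stay in $(-\Lambda,0]$ and its rate is less than $\bar R(\eta')$;*
2. *it leaves $(-\Lambda,0]$, and its first level outside lies in $(-\Lambda-\beta h_d,-\Lambda]$.*

*It is captured whenever $(\eta',x'_0/\|x'_0\|)\in U$.*

Stacking such bands in random order gives the main result. The random choice is made once, off line, and the resulting sampler is of the form (4).

**Theorem 5.1.** *Let Assumption 3.1 hold, let $\bar R>R^*$ be continuous, and let $0<b<a$. Suppose that, for every $\eta$, all solutions of the continuous loop from $\mathcal B_a$ converge to zero. Then there are constants $0<h_{\min}\le h_{\max}$ and a random function $H:[0,\infty)\to[h_{\min},h_{\max}]$ such that (2), (4) with $w=0$ satisfies:*

1. *for every realization of $H$, the solutions are UUB from $\mathcal B_a$ with bound $b$, uniformly in $\eta$;*
2. *for every $\eta$ and every $x_0$ with $b\le\|x_0\|\le a$, we have $R<\bar R(\eta)$ with probability one.*

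*Hence, given any finite Borel measure on these pairs $(\eta,x_0)$, one deterministic $H$ achieves $R<\bar R(\eta)$ almost everywhere.*

*Furthermore, for every $\delta>0$ there are $\bar w>0$ and a random $H$ with finitely many pieces such that 1 holds for all disturbances bounded by $\bar w$, and 2 holds with probability at least $1-\delta$ for each fixed such disturbance.*

### 5.2 Global analysis

All the bands lie near the origin. Far from it, fast sampling is enough.

**Corollary 5.1.** *Suppose in addition that all solutions of the continuous loop converge to zero, and let $w=0$. Then one random $H$, bounded above and bounded away from zero on bounded sets, satisfies conclusions 1 and 2 of Theorem 5.1 for all $a>b$. In particular, the loop is GUUB.*

### 5.3 Lower bounds

The exceptional null set in Theorem 5.1 does not make the benchmark easier to meet.

**Proposition 5.2.** *Let $w=0$ and fix $\eta$.*

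1. *Suppose that, for almost every $x_0$ in an annulus, some sampling sequence of rate at most $c$ keeps the solution of (3) bounded. Then $c\ge R^*(\eta)$.*
2. *Suppose that, for all small $x_0$, some sampling sequence gives a solution of (2) with $\|x(t)\|\le M\|x_0\|$ and $S(T)\le S_0+cT$ for all $t,T$, where $M,S_0,c$ are fixed. Then $c\ge R^*(\eta)$.*

*Moreover, $R^*$ is bounded and upper semicontinuous on $\mathcal D_\eta$.*

For linear loops the threshold $R^*$ in Theorem 5.1 is therefore exact. For nonlinear loops it is a lower bound for the schemes in part 2, which include exponentially stabilizing event triggers with an average dwell time.

One can always take $\bar R=\max R^*+\varepsilon$. If $R^*$ is continuous, for instance when $\mathcal D_\eta$ is finite, one can take $\bar R=R^*+\varepsilon$. In general $R^*$ is a decreasing limit of continuous functions, so $\bar R<R^*+\varepsilon$ can be arranged outside a parameter set of arbitrarily small measure.

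The paper [1] also allows time-varying parameters. For these, the gap to event triggering cannot be closed in general.

**Proposition 5.3.** *Consider $\dot x=\eta(t)(x-2x_k)$ with $x_0\neq0$, where $\eta$ takes independent uniform values in $[1,2]$ on the intervals $[j/8,(j+1)/8)$. There is an absolute constant $c_0>0$ such that every self-triggered sampler, even with memory and independent randomization, almost surely has an unbounded solution or $R\ge c_0$.*

For constant $\eta$ this family satisfies Assumption 3.1 with $R^*=0$. The event trigger that samples once more when $x=0$ has rate zero for every signal $\eta(\cdot)$.

## 6 Motivating example revisited

For (5), conditions (A1) and (A2) are immediate. At $\eta=1$ we have $B=I$ and
$$KF=\begin{pmatrix}1&3\\-1&-1\end{pmatrix},\quad [F,KF]=\begin{pmatrix}-2&2\\2&2\end{pmatrix},\quad [F,[F,KF]]=\begin{pmatrix}-4&-4\\-4&4\end{pmatrix}.$$
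Together with $F$ these span $\mathbb R^{2\times2}$, and scaling gives (A3) for every $\eta$.

Apply Corollary 5.1 with $\bar R=\varepsilon$, and then Fubini's theorem. For all $\varepsilon,b>0$, one deterministic sampler (1) makes the loop GUUB with bound $b$ and has $R<\varepsilon$ for almost every $(\eta,x_0)$ with $\|x_0\|\ge b$.

The table compares this with the other choices. Its second row covers the tuning suggested in [1] for exponential stability, which is a stronger objective than ours.

| Sampler | Information used | Rate |
|---|---|---|
| Any state-independent schedule | $\eta$ and a clock | $\ge\eta/\ln4$ |
| (1), with its largest interval a stabilizing period for all $\eta$ | $\Vert x_k\Vert$ | $\ge8/\ln4$ |
| (1), with the tuning constructed here | $\Vert x_k\Vert$ | $<\varepsilon$ almost everywhere |
| Best event trigger | $x(t)$ at all times | $0$ |

## 7 Conclusions

Under Assumption 3.1 and constant uncertainty, the form of the sampler in [1] is no obstacle to a low long-run rate. For linear loops it can approach the limit that applies to all triggering schemes, in the sense of Theorem 5.1.

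This is an existence result. The function $H$ is discontinuous and not monotone. We have not estimated its number of pieces, the time to capture, or the admissible disturbance, and all three may be impractical. We do not know whether the exceptional null set can be removed. Loops that are not exponentially stable, such as the rigid body in [1], are not covered.

## Appendix

We omit the subscript $\eta$ when it is fixed. Words are concatenated in order of time. A word is *regular* if $\Phi(\mathbf h)$ is invertible and the map $\mathbf h\mapsto\Phi(\mathbf h)$ has rank $n^2$ there. Regularity is an open condition, and it survives concatenation with words whose matrices are invertible. A regular word can be slightly retuned to realize any nearby matrix.

**Lemma A.1.** *There is a regular word $\mathbf r$ with letters less than $\tau_0$.*

*Proof.* Consider only words with such letters. Let $V(\mathbf h)$ be the range of the differential of $\Phi$ at $\mathbf h$, multiplied on the right by $\Phi(\mathbf h)^{-1}$. The product rule gives

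$$
V(\mathbf h'\mathbf h)=V(\mathbf h)+\Phi(\mathbf h)V(\mathbf h')\Phi(\mathbf h)^{-1}.\tag{9}
$$

The sum $\mathcal V$ of all the spaces $V(\mathbf h)$ contains $X(h)=\dot\Phi(h)\Phi(h)^{-1}$. By (9) it is invariant under conjugation by $\Phi(h)$. Differentiating in $h$ gives $[X(h),\mathcal V]\subset\mathcal V$, so $\mathcal V$ contains the Lie algebra generated by the $X(h)$. Their span contains $X(0)=F$ and $\dot X(0)=AF-F^2=-BKF$. By (A3), $\mathcal V=\mathbb R^{n\times n}$.

Choose $\mathbf r$ to maximize $\dim V(\mathbf r)$. Then (9) forces $\Phi(\mathbf r)\mathcal V\Phi(\mathbf r)^{-1}\subset V(\mathbf r)$, so $\mathbf r$ is regular. ∎

The *Jacobian* of a word with gains is the product of the matrices
$$D\psi_k(x_k)=\Phi(h_k)+g_k\dot\Phi(h_k)x_kx_k^\top/\|x_k\|^2 .$$
It does not change when the orbit is rescaled.

**Lemma A.2.** *From every $x\ne0$ there is a word with invertible matrix whose Jacobian is zero for suitable gains.*

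*Proof.* It suffices to annihilate any given vector $v\ne0$. Doing so for a nonzero vector in the range of the current Jacobian lowers its rank, so at most $n$ repetitions finish the proof.

A vector evolves according to
$$v_{k+1}=\Phi(h_k)\big(v_k+p_kY(h_k)x_k\big),\qquad p_k=g_k\,x_k^\top v_k/\|x_k\|^2 .$$
The number $p_k$ can be given any value when $x_k^\top v_k\ne0$.

Use the word $\mathbf r$, of length $N$, and solve this recursion backwards from $v_N=0$ with $p\in\mathbb R^N$ free. Then $v_0=E(x)p$, where $E(x)$ is $-\Phi(\mathbf r)^{-1}$ times the differential of $\mathbf h\mapsto\Phi(\mathbf h)x$ at $\mathbf r$. Thus $E(x)$ is onto.

For $k<N$, the linear form $p\mapsto x_k^\top v_k$ has the nonzero coefficient $-x_k^\top Y(h_k)x_k$ at $p_k$. So the pairs $(x,p)$ for which none of these forms vanishes make up an open dense set. Its image $\Omega$ under the surjective submersion $(x,p)\mapsto(x,E(x)p)$ is open and dense in $(\mathbb R^n\setminus\{0\})\times\mathbb R^n$. For $(x,v)\in\Omega$, the vector $v$ can be annihilated.

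If $x,v$ are linearly independent, the pairs $(\Phi(\mathbf h)x,\Phi(\mathbf h)v)$ with $\mathbf h$ near $\mathbf r$ cover an open set. Hence a word with zero gains leads into $\Omega$.

If $v$ is a nonzero multiple of $x$, then $p_0$ is free. Take $h_0=\tau_0$. If the nonzero vector $Y(h_0)x$ is parallel to $x$, choose $p_0$ so that $v_1=0$. Otherwise $p_0=1$ makes $x_1,v_1$ independent. ∎

**Proof of Lemma 5.1.** A *link* from $x\in\mathbb S$ to $y\in\mathbb S$ is a regular word with $\Phi(\mathbf h)x=y$, whose length is less than $c$ times its duration, and whose Jacobian has norm less than one for some gains. A concatenation of links is a link.

*Step 1: a link leaves every $x\in\mathbb S$.* Apply the word of Lemma A.2 and then $\mathbf r$. From the state reached, some sampling sequence of rate less than $c$ gives a bounded solution. Cut it at time $T$. By (7), appending a number of letters $\tau_0$ that does not depend on $T$ brings the norm below one. For large $T$, the total length plus two is less than $c$ times the duration.

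The zeros of $\det\Phi(h)$ are isolated, so a small change of the cut sequence makes its matrix invertible. By (A2) and the invertibility of $F$, the subspace
$$Z=\{z:\sup_{h>0}\|\Phi(h)z\|<\infty\}$$
is proper. A small change of $\mathbf r$ puts the endpoint $z$ outside $Z$. Both changes preserve the strict inequalities above.

By continuity there is now a letter $h$, with $\Phi(h)$ invertible, such that $0<s(\Phi(h)z)<\alpha\tau_0$. By (7), one more letter less than $\tau_0$ reaches $\mathbb S$. The initial block has not been changed, so the Jacobian is zero. The word is a link.

*Step 2: closing the orbit.* By retuning, all points of $\mathbb S$ near $x$ have links to the same endpoint, of nearly the same duration. By compactness, there are $y_1,\dots,y_\ell$ and $T_0$ such that each point of $\mathbb S$ has a link of duration less than $T_0$ to some $y_i$. Follow such links until an endpoint repeats. From any $x\in\mathbb S$ this gives a link $\mathbf a$ to some $y$ and a link $\mathbf c$ from $y$ to itself, each of duration less than $\ell T_0$.

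Starting from $x_0$, repeat the letter $\tau_0$ until the level has dropped by more than $6L\ell T_0+\alpha\tau_0$. Call this word $\mathbf d$, and choose $\mathbf a,\mathbf c$ for the direction reached. Take $\mathbf{dacc}$ as the transient segment, of length $q$, and $\mathbf{ccc}$ as the cyclic segment. Since $\|\Phi(h)\|\le e^{Lh}$, all the assertions hold except possibly the distinctness of the levels. Each segment contains three disjoint regular blocks.

*Step 3: separating the levels.* Let $x_l$ be strictly inside a segment. There are two ways to move it while keeping the matrix of the segment fixed.

- If a regular block of the segment comes after $x_l$, change $h_{l-1}$ and retune the block to compensate. Then $x_l=\Phi(h_{l-1})x_{l-1}$ moves. The states before $x_l$, and those from the end of the block onwards, stay fixed.
- If a regular block comes before $x_l$, change $h_l$ and retune that block. Then $x_l=\Phi(h_l)^{-1}x_{l+1}$ moves. The states after $x_l$, and those up to the start of the block, stay fixed.

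For $z\neq0$, the meromorphic functions $\|\Phi(h)^{\pm1}z\|^2$ are nonconstant, since their derivatives at zero are $\pm2z^\top Fz$. So an arbitrarily small move of either kind can change the level of $x_l$.

Suppose $s(x_i)=s(x_j)$ with $1\le i<j<N$. If both states are strictly inside one segment, one of its three blocks has neither in its interior. Move $x_j$ if this block comes after $x_j$, and move $x_i$ otherwise. In the remaining case, one of the two states is strictly inside a segment and the other is not inside that segment, so we move the former.

In each case exactly one of the two levels changes. Small moves preserve $x_N=x_q$, regularity and all strict inequalities. Finitely many moves therefore complete the proof. ∎

**Proof of Lemma 5.2.** Let $0<\tau\le\tau_0/2$ and $\theta=\alpha\tau$. Consider words with $h_0=\alpha\tau/\beta$ and all later letters in $(\tau,2\tau)$. By (7), $s_k-s_{k+1}>\theta$ for $k\ge1$.

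Property 2 holds for $k=0$ because $s_1'>-\beta h_0=-\theta>s_1-\theta$. For $k\geq 1$, the two orbits have the same drop at step $k-1$. By (6), $\lambda_{\eta'}(x'_k)=\lambda_\eta(x_k)+O(\tau)$, and hence $s'_{k+1}=s_{k+1}+O(\tau^2)$. The constant does not depend on $k$ or on the word. Fix $\tau$ so small that this error is less than $\theta$.

For property 1, start with the word $(h_0)$. Fix a compact cube containing all triples $(A_{\eta'},F_{\eta'},x_0')$. Let $\mathcal Z$ be the set of triples in the cube whose squared norms agree with the nominal ones along the current word. It is a common zero set of entire functions.

If property 1 fails for some pair, a further word produces different norms from the two final states. By analyticity in the letters, such a word exists with all letters in $(\tau,2\tau)$. Appending it makes $\mathcal Z$ strictly smaller. By Frisch's theorem this can happen only finitely often. ∎

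**Lemma A.3.** *If $(\eta,x)\sim(\eta',x')$ and $x\ne0$, there is a norm-preserving homeomorphism $\Theta$ of $\mathbb R^n/\{\pm1\}$ that sends $\pm x$ to $\pm x'$ and satisfies $\Theta\circ\Phi_\eta(h)=\Phi_{\eta'}(h)\circ\Theta$ for all $h>0$. In particular $R^*(\eta)=R^*(\eta')$.*

*Proof.* Let $\mathcal S$ be the span of the pairs $(yy^\top,y'y'^\top)$, where $y=\Phi_\eta(\mathbf h)x$ and $y'=\Phi_{\eta'}(\mathbf h)x'$. The two components of an element of $\mathcal S$ have equal traces. The space is invariant under
$$(P,P')\mapsto\big(\Phi_\eta(h)P\Phi_\eta(h)^\top,\ \Phi_{\eta'}(h)P'\Phi_{\eta'}(h)^\top\big).$$
By Lemma A.1, each of $y$ and $y'$ covers an open set. So both projections of $\mathcal S$ are onto the symmetric matrices.

If $(0,P')\in\mathcal S$, then $\operatorname{tr}(GP'G^\top)=0$ for an open set of matrices $G$, again by Lemma A.1. The identity then holds for all $G$, which gives $P'=0$. The same applies with the components exchanged. Thus $\mathcal S$ is the graph of a trace-preserving linear isomorphism $\Theta$ that intertwines the two actions.

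The $2\times2$ minors of $\Theta(yy^\top)$ vanish for $y$ in an open set, hence for all $y$. Therefore $\Theta(yy^\top)=y'y'^\top$ for some $y'$ with $\|y'\|=\|y\|$. The same is true of $\Theta^{-1}$. Identifying $\pm y$ with $yy^\top$ gives the homeomorphism. It matches bounded solutions with bounded solutions under every sampling sequence. ∎

**Proof of Proposition 5.1.** Let $(\eta,x_0)$ be the given point, and apply the word of Lemma 5.2. The set $\mathcal C$ of pairs equivalent to $(\eta,x_m)$ is compact. By Lemma A.3 we can choose $c$ with $R^*(\eta)<c<\min_{\mathcal C}\bar R$. Continue from $x_m$ with the word of Lemma 5.1.

After renumbering, we have a nominal orbit $x_0,\dots,x_N=x_q$ with $m<q<N$ and distinct levels $s_0=0,s_1,\dots,s_{N-1}$. They satisfy

$$
s_j<s_{k+1}-\theta\qquad(0\le k<m,\quad k+2\le j<N).\tag{10}
$$

Put $g_k=0$ for $k<q$.

*Step 1: the function $\chi$.* We shall choose $\sigma\ge\sigma'\ge\epsilon$, in this order. Let $\sigma_k=\sigma'$ for $1\le k\le m$ and $\sigma_k=\sigma$ for $k>m$. Define *windows* and *gates* by
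$$\mathcal W_0=(-\epsilon,0],\qquad \mathcal W_k=(s_k-\sigma_k,s_k+\sigma_k],\qquad \mathcal G_k=(s_k+\sigma_k,s_k+2\sigma_k]\quad(1\le k<N).$$
Set
$$\chi(s)=h_k+g_k(s-s_k)\ \text{ on }\mathcal W_k,\qquad \chi(s)=3\sigma_k/\alpha\ \text{ on }\mathcal G_k .$$
Choose $\sigma\le\alpha\tau_0/3$ so small that:

- the intervals $[s_k-3\beta\sigma/\alpha,\ s_k+2\sigma]$, $0\le k<N$, are disjoint;
- (10) holds with $s_j+\sigma$ in place of $s_j$;
- $|g_k|\sigma<h_k$ for all $k$, and $N-q<c\sum_{k=q}^{N-1}(h_k-|g_k|\sigma)$.

Take $-\Lambda_0$ below all these intervals.

*Step 2: a sequence that misses the windows never returns to them.* By (7), a step from $\mathcal G_k$ lands in $(s_k-3\beta\sigma_k/\alpha,\ s_k-\sigma_k)$, which meets no window. A default step lowers the level by less than $\epsilon$. It cannot cross a whole gate, so it cannot land in a window either.

Thus a sequence at a negative level outside the windows stays outside them and descends by amounts bounded away from zero. It crosses $-\Lambda$ by a default step. This is alternative 2.

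*Step 3: pairs near $\mathcal C$ are captured.* There are compact neighbourhoods $O_k$ of $x_k$, for $m<k\le N$ and with $O_N=O_q$, such that

$$
s(O_k)\subset\operatorname{int}\mathcal W_k,\qquad \psi_k(O_k)\subset\operatorname{int}O_{k+1}\qquad(m<k<N).\tag{11}
$$

To obtain them, take a small ball $O_q$ that the return map sends into its interior. Take sufficiently thin neighbourhoods of its successive images along the cycle. Then work backwards along the transient by continuity. Since the $\psi_k$ are odd, we may replace $O_k$ by $O_k\cup(-O_k)$.

Let $(\eta',x')\in\mathcal C$. By Lemma A.3, the sets $\Theta(O_k)$ satisfy (11) for the parameter $\eta'$, and $\Phi_{\eta'}(h_m)x'$ is interior to $\Theta(O_{m+1})$. These are finitely many inclusions of compact sets in open sets. They persist for nearby pairs and for $\gamma$-steps with small $\gamma$.

By compactness there are $\gamma_1>0$ and an open neighbourhood $\mathcal N$ of $\mathcal C$ in $\mathcal D_\eta\times\mathbb R^n$, on which $\bar R>c$, with the following property. A sequence of $\gamma_1$-steps that is in $\mathcal N$ while its level is in $\mathcal W_m$ visits $\mathcal W_{m+1},\dots,\mathcal W_{N-1}$ and then cycles through $\mathcal W_q,\dots,\mathcal W_{N-1}$ forever. Its rate is less than $c$, so it is captured. Neither $\mathcal N$ nor $\gamma_1$ depends on $\sigma'$ or $\epsilon$.

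*Step 4: only such pairs pass the test.* Consider $\sigma'$-steps along the test word, for any parameter, with $|s'_i-s_i|\le\sigma'$ for all $i\le k$. If $\sigma'$ is small enough, then
$$s'_{k+1}>s_{k+1}-\theta\ \text{ when }k<m,\qquad (\eta',x'_m)\in\mathcal N\ \text{ when }k=m .$$
Otherwise a convergent subsequence of counterexamples, with $\sigma'\to0$, would contradict Lemma 5.2. Fix such a $\sigma'\le\min\{\sigma,\gamma_0,\gamma_1\}$ with $2\sigma'<\alpha\min_{k<m}h_k$, and let $\gamma,\epsilon\le\sigma'$.

Suppose a sequence has visited $\mathcal W_0,\dots,\mathcal W_k$ in succession, with $k<m$. Its next level is below $\mathcal W_k$ by (7). It is above every $\mathcal W_j$ with $j\ge k+2$ by (10) and the choice of $\sigma$. So it lies in $\mathcal W_{k+1}$ or in no window, and in the latter case Step 2 applies. A sequence that reaches $\mathcal W_m$ is captured by Step 3.

Finally, the nominal orbit passes through the centres of $\mathcal W_1,\dots,\mathcal W_m$. By continuity, every sequence starting from $U$ visits these windows if $U$, $\epsilon$ and $\gamma$ are small enough. ∎

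**Proof of Theorem 5.1.** Cover $\mathcal D_\eta\times\mathbb S$ by neighbourhoods $U_1,\dots,U_p$ from Proposition 5.1, with functions $\chi_1,\dots,\chi_p$. Let $\gamma,\epsilon$ be the smallest of the corresponding constants and $\Lambda$ the largest $\Lambda_0$. Let $h_{\max}\ge\tau_0$ bound all the $\chi_i$.

Near the origin, uniformly in $\eta$,
$$f(\eta,x,\kappa(x_k),w)=A_\eta x+B_\eta Kx_k+o(\|x\|+\|x_k\|)+O(\|w\|).$$
Gronwall's inequality and variation of constants give $r_0\in(0,b]$ and $C,M\ge1$ such that

$$
\begin{aligned}
\|x(t_k+h)-\Phi_\eta(h)x_k\|&\le h\big(\tfrac\gamma2\|x_k\|+C\bar w\big),\\
\|x(t_k+h)\|&\le M\max\{\|x_k\|,\bar w\},
\end{aligned}\tag{12}
$$

whenever $\|x_k\|,\bar w\le r_0$ and the input is held for a time $h\le h_{\max}$.

Next, every solution of the continuous loop from $\mathcal B_a$ enters $\mathcal B_{r_0/4}$. Over a finite time, sampled solutions converge to continuous ones as the intervals and $\bar w$ tend to zero. By compactness there are $\hat h(a),T(a)>0$ such that:

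(∗) If all intervals and $\bar w$ are at most $\hat h(a)$, every solution from $\mathcal B_a$ has a sample in $\mathcal B_{r_0}$ by time $T(a)$. Until then it moves by less than $r_0/2$ per interval.

Put $h_d=\min\{\epsilon/\beta,\hat h(a)\}$, $r_1=r_0/(2M)$ and $r_{j+1}=e^{-\Lambda}r_j$ for $j\geq 1$. Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\{1,\dots,p\}$. Define
$$H(r)=\chi_{\omega_j}\big(\ln(r/r_j)\big)\quad\text{for }r_{j+1}<r\le r_j,\ j\ge1,$$
and $H=h_d$ elsewhere. Only finitely many functions occur, so $H$ has a fixed positive lower bound. Let $w=0$ for now. By (12), every step from $\mathcal B_{r_0}$ is a $\gamma$-step.

*Boundedness.* By (∗), a sample lies in $\mathcal B_{r_0}$ by time $T(a)$. If $r_1<\|x_k\|\le r_0$, then (7) gives $\|x(t)\|\le\|x_k\|$ up to the next sample. If $\|x_k\|\le r_1$, then (12) gives $\|x(t)\|\le Mr_1<r_0$. So the solution stays in $\mathcal B_{r_0}\subset\mathcal B_b$.

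*Rate.* If $\|x_0\|\ge b$, the first sample in $\mathcal B_{r_0}$ has norm greater than $r_1$. Default steps bring it into the first band with $\ln(\|x_k\|/r_1)\in(-\beta h_d,0]$. The notion of a $\gamma$-step is invariant under scaling, so Proposition 5.1 applies in every band. The solution is either captured there or enters the next band in the same manner.

The event that band $j$ is reached, and the state on arrival, depend only on $\omega_1,\dots,\omega_{j-1}$. The parameter and the direction on arrival lie in some $U_i$, and $\omega_j=i$ with conditional probability $1/p$. The probability of crossing $j$ bands without capture is therefore at most $(1-1/p)^j$. This proves conclusion 2. The sampling instants are Borel functions of $(\omega,\eta,x_0)$, so Fubini's theorem gives the deterministic statement.

*Disturbances.* Choose $J\ge1$ with $(1-1/p)^J\le\delta$, and set $H=h_d$ on $[0,r_{J+1}]$. Take
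$$\bar w=\min\{r_1,\ \hat h(a),\ \gamma r_{J+1}/(2C)\}.$$
By (12), every step with $r_{J+1}<\|x_k\|\le r_0$ is still a $\gamma$-step. The boundedness argument is unchanged. For each fixed $w$, the rate argument applies to the first $J$ bands. ∎

**Proof of Corollary 5.1.** Keep $H$ on $[0,r_0]$. On $(jr_0,(j+1)r_0]$, $j\ge1$, set
$$H=\min\{h_d,\hat h(2r_0),\dots,\hat h((j+1)r_0)\}.$$
A solution with a sample in this shell uses intervals at most $\hat h((j+1)r_0)$ until it has a sample in $\mathcal B_{jr_0}$. By (∗) this takes a bounded time. By induction the solution reaches $\mathcal B_{r_0}$, and its first sample there has norm greater than $r_0/2$. The rest of the preceding proof applies. ∎

**Proof of Proposition 5.2.** For part 1, let $x\ne0$. By Lemma A.1, the states reachable from $x$ contain an open set. This set contains a nonzero multiple of one of the admissible initial states. Scaling and a finite initial word do not affect the rate, so $R(\eta,x)\le c$.

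For part 2, take $x_0=\varepsilon z$ and let $\varepsilon\to0$. Along a subsequence, each $t_k$ converges in $[0,\infty]$, where missing instants count as $\infty$. The functions $x(t)/\varepsilon$ are uniformly bounded and uniformly Lipschitz, and they satisfy (3) up to an error that tends to zero. A further subsequence converges locally uniformly to a bounded solution of (3) from $z$. Its sampling instants are the finite limits, with repetitions merged. They still satisfy $S(T)\le S_0+cT$, so $R(\eta,z)\le c$.

Finally, (7) gives $R^*\le1/\tau_0$. Let $c>R^*(\eta)$. By the cutting argument in the proof of Lemma 5.1, each $x\in\mathbb S$ has a word with $\|\Phi_\eta(\mathbf h)x\|<1$ whose length is less than $c$ times its duration. Finitely many such words serve all of $\mathbb S$, for all $\eta'$ near $\eta$. Concatenating them gives bounded solutions of rate at most $c$. Hence $R^*(\eta')\le c$. ∎

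**Proof of Proposition 5.3.** Let $h_k=t_{k+1}-t_k$ and $\Sigma_k=\int_{t_k}^{t_{k+1}}\eta\,dt\in[h_k,2h_k]$. Then $x_{k+1}=(2-e^{\Sigma_k})x_k$, so
$$\ln|x_{k+1}|\ge\ln|x_k|+h_k-Z_k,\qquad Z_k=-\ln|1-2e^{-\Sigma_k}| .$$
Put $Z_k=0$ if there is no further sample.

Condition on the sampler's random seed and on the values of $\eta$ in all cells begun by time $t_k$. This fixes $h_k$. If $h_k\le1/4$, then $\Sigma_k\le1/2<\ln2$, so $Z_k$ is bounded. Otherwise the interval contains a whole new cell, and $\Sigma_k$ has conditional density at most $8$. The function $|1-2e^{-\Sigma}|^{-1/2}$ is integrable near $\ln2$ and bounded away from that point. So the conditional mean of $e^{Z_k/2}$ is at most an absolute constant $C\ge1$.

Markov's inequality gives $\mathbb P\big(\sum_{i<k}Z_i>2k\ln(2C)\big)\le2^{-k}$. Almost surely no $x_k$ is zero, so a finite sampling sequence gives an unbounded solution. For an infinite sequence, the Borel–Cantelli lemma gives, almost surely,
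$$\ln|x_k/x_0|\ge t_k-2k\ln(2C)\quad\text{for all large }k.$$
Boundedness then requires $R\ge c_0=1/(2\ln(2C))$. ∎

## References

[1] U. Tiberi and K. H. Johansson, "On the robustness of self-triggered sampling of nonlinear control systems," arXiv:1510.00564, 2015.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[4] C. Fiter, L. Hetel, W. Perruquetti and J.-P. Richard, "A state dependent sampling for linear state feedback," *Automatica*, vol. 48, 2012.

[5] G. Delimpaltadakis and M. Mazo Jr., "Region-based self-triggered control for perturbed and uncertain nonlinear systems," arXiv:2005.00473, 2020.

[6] M. Hertneck and F. Allgöwer, "Dynamic self-triggered control for nonlinear systems based on hybrid Lyapunov functions," *Proc. IEEE CDC*, 2021.

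[7] "Robust self-triggered control approaches optimizing sampling sequences with synchronous measurements," arXiv:2511.01057, 2025.

[8] G. de A. Gleizer, K. Madnani and M. Mazo Jr., "Self-triggered control for near-maximal average inter-sample time," arXiv:2105.03110, 2021.

[9] E. Ott, C. Grebogi and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, 1990.

[10] D. Aeyels and J. L. Willems, "Pole assignment for linear time-invariant systems by periodic memoryless output feedback," *Automatica*, vol. 28, pp. 1159–1168, 1992.

[11] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Systems*, vol. 17, pp. 38–56, 2005.

[12] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*, Princeton University Press, 1956.

[13] E. D. Sontag, "On the observability of polynomial systems, I: Finite-time problems," *SIAM J. Control Optim.*, vol. 17, 1979.

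[14] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: a Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, 1990.

[15] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, vol. 6, 1985.

[16] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, pp. 118–138, 1967.
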